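# Optimal Approximation Exponents for Reliable Facility Location with General Costs and κ-wise Independent Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the distributionally robust reliable facility location problem can be approximated when the known moments state that any $\kappa$ facilities fail independently. The order $\kappa\ge2$ is fixed, the disruption probabilities are bounded away from 0 and 1, and the transportation costs need not be metric. Let $N$ be the number of candidate facilities and let $h=\lfloor\kappa/2\rfloor$. We prove that the worst-case expected cost of a given design is NP-hard to approximate within $N^{h-\varepsilon}$ for every $\varepsilon>0$, although the cost of total failure already estimates it within $O(N^h)$. Choosing a design is quadratically easier: a greedy algorithm attains the ratio $O(N^{h/2}\sqrt{\log N})$, and attaining $N^{h/2-\varepsilon}$ is NP-hard. Both lower bounds hold with identical disruption probabilities and zero-one transportation costs. Thus the moment data are consistent and carry no information about the instance.

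**Key words:** Reliable facility location, Distributionally robust optimization, Limited independence, Hardness of approximation

## 1. Introduction

In the reliable uncapacitated facility location problem (RUFLP), a planner opens facilities, some of them fail, and each customer uses the cheapest surviving facility or pays a penalty. The joint distribution of the failures is rarely known. A distributionally robust model therefore minimizes the cost under the worst distribution that agrees with the available information.

When only marginal probabilities are given, the worst-case distribution has a closed form (Lu et al. 2015). Li et al. (2022) allow cross moments as well, and find that a few independence statements can improve the location decision considerably. The price is computational. Their cutting plane algorithm repeatedly evaluates the worst-case cost of a design. This separation problem takes most of the running time, and they prove that it is NP-hard.

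That result leaves room for much better algorithms. It concerns exact solution only. Moreover, its proof sets all transportation and penalty costs to zero, so the difficulty it exhibits lies in checking whether the moment data are consistent. Independence statements are always consistent. One may therefore hope that they admit accurate approximate separation, or at least provably good designs.

We determine the limits of both approaches when any $\kappa$ facilities are known to fail independently. Throughout, $\kappa\ge2$ is fixed, $h=\lfloor\kappa/2\rfloor$, the disruption probabilities are bounded away from 0 and 1, and the costs are general, as in the model of Li et al. (2022). Our contributions are the following.

- The separation problem can be approximated within $O(N^h)$, but not within $N^{h-\varepsilon}$ unless P = NP. The lower bound also applies to the optimal objective value. It uses one fixed ambiguity set for each $N$.
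- A design within $O(N^{h/2}\sqrt{\log N})$ of optimal can be found without solving any separation problem. The exponent $h/2$ is optimal unless P = NP.
- The marginal moment model and the stochastic model can both lose a factor $N^{h-o(1)}$, even when solved exactly. The best polynomial-time guarantee is essentially the square root of this loss.

For pairwise independence, the two thresholds are $N$ and $\sqrt N$.

Section 2 reviews earlier work, and Section 3 states the model. Sections 4 and 5 treat the separation problem and the location decision, respectively. Section 6 concludes. The proofs are in Appendix A.

## 2. Literature Review

We discuss the location models first, then the related probability bounds, and finally the techniques that we borrow.

### 2.1. On Reliable Facility Location

Snyder and Daskin (2005) study the RUFLP with independent disruptions, and Shen et al. (2011) give an approximation algorithm for metric costs and identical probabilities. For given marginals, Agrawal et al. (2012) and Lu et al. (2015) use supermodularity to identify the worst-case distribution. The closest work to ours is Li et al. (2022). Their model contains the one studied here, so our lower bounds apply to it.

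### 2.2. On Probability Bounds under Limited Independence

Checking the consistency of pairwise probabilities is NP-hard (Pitowsky 1991). Kaski et al. (2026) show that tight bounds on the probability of a union remain NP-hard for consistent data. Their reductions still encode the instance in the moments.

For fixed $\kappa$ and a fixed common marginal, the largest probability that $N$ $\kappa$-wise independent events all occur is $\Theta(N^{-h})$ (Peled et al. 2011, Benjamini et al. 2012). Our Theorem 1 is a simple extension of this fact to unequal marginals. Ramachandra and Natarajan (2023) and Ramachandra (2026) compare the largest expectations of submodular functions with and without pairwise independence. We know of no earlier polynomial inapproximability result for worst-case expectations over $\kappa$-wise independent distributions.

### 2.3. On Hardness of Approximation

Our main reduction is related to the quasi-random PCP of Khot (2006) and its recent adaptation by Hair and Sahai (2026). Their soundness applies to all sets of a given density, which is more than we need. However, those reductions take superpolynomial time, and their completeness statements provide a single set. We need a distribution whose moments up to order $\kappa$ are exactly prescribed.

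Several ingredients are known. Lemma 3 is a form of a theorem of Chan (2016) for the affine predicate of Samorodnitsky and Trevisan (2009). We include its proof, which follows Chan and O'Donnell and Wright (2012), because we need arbitrary bounded functions in every position. Lemma 4 uses the densification method of Conlon et al. (2015) and the Cauchy–Schwarz argument of Babai et al. (1992). The splitting argument in Appendix A.3 is in the spirit of Gowers (2008), and the amplification is that of Alon et al. (1995). The main new construction is Proposition 1.

## 3. Model Formulation

Let $I$ be the set of customers and $J$ the set of $N$ candidate facilities. Facility $j$ has fixed cost $f_j\ge0$. Customer $i$ has demand $d_i\ge0$, unit penalty $c_{i0}$, and unit transportation costs $0\le c_{ij}\le c_{i0}$. If $X\subseteq J$ is open and $D\subseteq J$ is disrupted, the service cost is
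$$Q(X,D)=\sum_{i\in I}d_i\min_{j\in(X\setminus D)\cup\{0\}}c_{ij}.$$
The cost of total failure is $L=\sum_i d_ic_{i0}$.

Facility $j$ is disrupted with probability $u_j\in[\rho,1-\rho]$, where $\rho>0$ is fixed. The ambiguity set is
$$P_\kappa=\Big\{p\ \Big|\ \mathrm{Prob}_p(B\subseteq D)=\prod_{j\in B}u_j\quad\forall B\subseteq J,\ |B|\le\kappa\Big\}.$$
This is a moment model with $O(N^\kappa)$ pieces of information. It consists of the $\kappa$-wise independent distributions and contains the product distribution. The separation problem and the location problem are, respectively,
$$Z(X)=\max_{p\in P_\kappa}\mathbb E_p[Q(X,D)],\qquad \mathrm{OPT}=\min_{X\subseteq J}\{f(X)+Z(X)\},$$
where $f(X)=\sum_{j\in X}f_j$.

Our lower bounds use *coverage instances*. Such an instance is given by sets $S_i\subseteq J$. It has $d_i=1/|I|$ and $c_{i0}=1$, and $c_{ij}$ equals 0 for $j\in S_i$ and 1 otherwise. Then $L=1$, and $Q(X,D)$ is the fraction of customers with $S_i\cap X\subseteq D$.

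Throughout, $C$ denotes a positive constant that depends only on the fixed parameters and may change between occurrences.

## 4. The Separation Problem

Moments of bounded order cannot exclude total failure. This gives an estimate of $Z(X)$ that does not even depend on $X$.

**Theorem 1.** *For fixed $\kappa\ge2$ and $\rho>0$, every design $X$ satisfies $L/(CN^h)\le Z(X)\le L$.*

Our main result is that no polynomial-time algorithm improves the exponent of this estimate unless P = NP.

**Theorem 2.** *Fix $\kappa\ge2$, a rational $u\in(0,1)$, and $\varepsilon\in(0,1/2)$. For coverage instances with all $u_j=u$ and $|S_i|=O(\log N)$, it is NP-hard to distinguish*
$$Z(J)\ge N^{-\varepsilon}\qquad\text{from}\qquad Z(J)\le N^{-h+\varepsilon}.$$

The proofs are in Appendices A.1 and A.4. With zero fixed costs we have $\mathrm{OPT}=Z(J)$. Hence, unless P = NP, no polynomial-time method can always return lower and upper bounds on OPT within a ratio $N^{h-\varepsilon}$. This includes cutting plane methods with any choice of cuts and pricing rules.

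The obstacle in proving Theorem 2 is that the ambiguity set is fixed and $Q$ is monotone in $D$. Neither can express that one facility survives whenever another fails. What the ambiguity set does provide is concentration: a large group of facilities rarely has more than its share of failures. Put $\bar u=(1+u)/2$. Given a partition of $J$ into groups, call $D$ *balanced* if it contains at most a fraction $\bar u$ of every group.

**Proposition 1.** *Fix $\kappa\ge2$, a rational $u\in(0,1)$, $\varepsilon>0$, and $K\ge1$. There are constants $\alpha_0,\alpha_1\in(0,1)$ with $2\alpha_0\le\alpha_1^K$ and a polynomial-time reduction from 3SAT with the following properties. It outputs a set $J$ of $N$ facilities with $u_j=u$, a partition of $J$ into $M\le N^\varepsilon$ equal groups, and a list of subsets of $J$ of bounded size, called tests.*

*(i) If the formula is satisfiable, then under some $p\in P_\kappa$ the expected fraction of tests contained in $D$ is at least $\alpha_1$.*

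*(ii) Otherwise, every balanced $D$ contains at most a fraction $\alpha_0$ of the tests.*

*Moreover, $N$ can be made larger than any prescribed constant.*

The proof is in Appendices A.2 and A.3. The facilities of a test are indexed by a cube $\mathbb F_2^\ell$. For an unsatisfiable formula, they fall into a balanced set almost independently, so $\alpha_0$ is about $\bar u^{2^\ell}$. A satisfying assignment instead supplies distinct coordinates for all facilities, in which most tests are quadratic images of the cube. A random polynomial of degree $\kappa$ vanishes on such a test with probability at least $2^{-\mathrm{poly}(\ell)}$, while its values are exactly $\kappa$-wise independent.

## 5. The Location Decision

Theorem 2 does not prevent an algorithm from finding a good design whose cost it cannot estimate. We show that this is possible and determine to what extent.

### 5.1. A Greedy Algorithm and a Matching Lower Bound

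For $S\subseteq J$, let
$$w_S=\sum_{i\in I}d_i\int_0^{c_{i0}}\mathbf 1\big[\{j\in J\mid c_{ij}\le t\}=S\big]\,dt.$$
At most $|I|(N+1)$ of these weights are positive, and they are found by sorting. They satisfy
$$\sum_Sw_S=L,\qquad Q(X,D)=\sum_Sw_S\,\mathbf 1[S\cap X\subseteq D].\tag{1}$$
Let $H_N=1+1/2+\dots+1/N$.

**Algorithm G**

*Step 0.* Set $X=\emptyset$ and $\theta=\lceil\sqrt{N^hH_N}\,\rceil$.

*Step 1.* If some $j\notin X$ satisfies $\sum_{S\ni j}w_S/(1+|S\cap X|)\ge\theta f_j$, add $j$ to $X$ and repeat this step. Otherwise, return $X$.

**Theorem 3.** *For fixed $\kappa\ge2$ and $\rho>0$, Algorithm G runs in polynomial time and returns a design with $f(X)+Z(X)\le CN^{h/2}\sqrt{H_N}\cdot\mathrm{OPT}$.*

**Theorem 4.** *Fix $\kappa\ge2$, a rational $u\in(0,1)$, and $\varepsilon\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm always returns a design with $f(X)+Z(X)\le N^{h/2-\varepsilon}\cdot\mathrm{OPT}$. This holds for coverage instances with all $u_j=u$ and $|S_i|=O(\log N)$.*

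The proofs are in Appendices A.5 and A.6.

### 5.2. Comparison with the Benchmark Models

Li et al. (2022) measure the regret of the marginal moment model and of the stochastic model with independent disruptions. Both can be much worse than Algorithm G.

Take a coverage instance with one customer, $S_1=J$, $u_j=u$, $f_j=N^{-h-1}$, and large $N$. Opening every facility shows that $\mathrm{OPT}\le CN^{-h}$, by Lemma 1(a) below.

The marginal moment model assigns service cost $u$ to every nonempty design. It therefore opens one facility and loses a factor $\Omega(N^h)$.

The stochastic model minimizes $kN^{-h-1}+u^k$ and opens $k=O(\log N)$ facilities. By Theorem 1 applied to these facilities, its design costs $\Omega(k^{-h})$. It loses a factor $\Omega((N/\log N)^h)$.

## 6. Conclusions

Consider general costs, fixed $\kappa\ge2$, and disruption probabilities bounded away from 0 and 1. Unless P = NP, the optimal approximation exponent under $\kappa$-wise independence is $\lfloor\kappa/2\rfloor$ for evaluating a design and $\lfloor\kappa/2\rfloor/2$ for choosing one.

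These are worst-case statements, and they do not conflict with the good performance reported on geographic data. Our hard instances are very large, and their costs are not metric. In addition, Theorem 3 uses the independence of all pairs, rather than of distant pairs only. Guarantees with smaller exponents must exploit further structure, such as the geometry of the costs.

## Appendix A: Proofs of Theorems

### A.1. Preliminaries and Proof of Theorem 1

**Lemma 1.** *Let $p\in P_\kappa$ and $S\subseteq J$.*

*(a) If all $u_j=u$ and $S\ne\emptyset$, then $\mathrm{Prob}(|D\cap S|>\bar u|S|)\le C|S|^{-h}$.*

*(b) In general, $\mathrm{Prob}(S\subseteq D)\le1/(\rho(1+|S|))$.*

*Proof.* (a) Expand $\mathbb E(\sum_{j\in S}(\mathbf 1[j\in D]-u))^{2h}$. Since $2h\le\kappa$, every term in which some index occurs exactly once vanishes. At most $C|S|^h$ terms remain, each at most 1. Apply Markov's inequality.

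(b) The variable $|S\setminus D|$ has mean $\mu\ge\rho|S|$ and variance at most $\mu$. By Cauchy–Schwarz, it is positive with probability at least $\mu/(1+\mu)$. Finally, $1+\mu\ge\rho(1+|S|)$. ∎

**Lemma 2** (cf. Alon et al. 1995). *Fix $\lambda>0$. Given $R\ge1$ and a set $V$ whose size is a perfect square, one can construct in time $\mathrm{poly}(|V|)2^{O(R)}$ a list of $R$-tuples over $V$ with two properties. Each coordinate is uniformly distributed. For every $U\subseteq V$ of density $\mu$, the fraction of tuples in $U^R$ lies between $\mu^R$ and $(\mu+\lambda)^R$.*

*Proof.* On any square number of vertices there is an explicit 8-regular graph whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Hoory et al. 2006, Section 8). A fixed even power has a transition matrix $T$ with nontrivial eigenvalues in $[0,\lambda]$. List its walks with $R$ vertices.

Let $\Delta$ denote multiplication by $\mathbf 1_U$. In the normalized inner product, the fraction in question is $\langle\mathbf 1_U,(\Delta T\Delta)^{R-1}\mathbf 1_U\rangle$. The upper bound follows from $\|\Delta T\Delta\|\le\mu+\lambda$. The lower bound follows from Jensen's inequality, because $\Delta T\Delta$ is positive semidefinite and $\langle\mathbf 1_U,T\mathbf 1_U\rangle\ge\mu^2$. ∎

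*Proof of Theorem 1.* We have $0\le Q(X,D)\le L=Q(X,J)$. It suffices to find $p\in P_\kappa$ with $\mathrm{Prob}(D=J)\ge1/(CN^h)$.

Let $\mathbb E_0$ and the norms below refer to the product distribution. By linear programming duality, the largest such probability equals the minimum of $\mathbb E_0g$. The minimum is over polynomials $g$ of degree at most $\kappa$ in the disruption indicators with $g\ge0$ on $\{0,1\}^J$ and $g(\mathbf 1)\ge1$.

Expand $g$ in products of the standardized indicators, and let $g_k$ be its part of degree $k$. Cauchy–Schwarz gives $|g_k(\mathbf 1)|\le CN^{k/2}\|g\|_2$. For polynomials of degree at most $\kappa$ in independent bits with means in $[\rho,1-\rho]$, hypercontractivity gives $\|g\|_2\le C\|g\|_1$ (O'Donnell 2014, Chapter 10). Hence
$$|g_k(\mathbf 1)|\le CN^{k/2}\,\mathbb E_0g.$$
For even $\kappa$, summing gives $1\le g(\mathbf 1)\le CN^h\mathbb E_0g$.

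For odd $\kappa$, take the expectation of $g$ under independent bits with means $u_j-\rho(1-u_j)\in[0,1]$. This gives $\sum_k(-\rho)^kg_k(\mathbf 1)\ge0$, and so $g_\kappa(\mathbf 1)\le\rho^{-\kappa}\sum_{k\le2h}|g_k(\mathbf 1)|$. The same conclusion follows. ∎

### A.2. Affine Constraint Systems

Fix $\ell\ge2$, and put $A=\mathbb F_2^\ell$ and $r=2^\ell$. A *system* on a variable set $V$ is a nonempty list of constraints $(v,e)\in V^A\times\mathbb F_2^A$. An assignment $\sigma:V\to\mathbb F_2$ *satisfies* $(v,e)$ if $a\mapsto\sigma(v_a)+e_a$ is an affine function on $A$. The *bias* of the system is
$$\max\ \Big|\mathbb E_{(v,e)}\Big[(-1)^{e(T)}\prod_{a\in A}g_a(v_a)\Big]\Big|,\qquad e(T)=\sum_{a\in T}e_a,$$
where the maximum is over nonempty $T\subseteq A$ and functions $g_a:V\to[-1,1]$.

**Lemma 3** (cf. Chan 2016). *For fixed $\ell\ge2$ and $\delta>0$, there is a polynomial-time reduction from 3SAT to systems with the following properties. For a satisfiable formula, some assignment satisfies at least a fraction $1-\delta$ of the constraints. For an unsatisfiable formula, the bias is at most $\delta$.*

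*Proof.* We use the hardness of Label Cover (Arora et al. 1998, Raz 1998). For every $\zeta>0$, there are finite sets $\Sigma,\Sigma'$ and a polynomial-time reduction from 3SAT to bipartite graphs in which each edge $(o,o')$ carries a map $\pi:\Sigma'\to\Sigma$. A labeling satisfies the edge if $\pi$ sends the label of $o'$ to the label of $o$. For a satisfiable formula, all edges can be satisfied. Otherwise, at most a fraction $\zeta$ can.

*Construction.* Let $\gamma\le\min\{1/4,\delta/r^2\}$ be a power of $1/2$. Independently for each $b\in A$, perform the following experiment.

1. Choose uniformly an edge $(o,o')$, a vector $x\in\mathbb F_2^\Sigma$, a bit $e_b$, and linear functions $\lambda_{k'}:A\to\mathbb F_2$ for $k'\in\Sigma'$.
2. For $a\ne b$, define $z_a\in\mathbb F_2^{\Sigma'}$ by $z_a(k')=x(\pi(k'))+\lambda_{k'}(a+b)$.
3. Flip each bit of $x$ and of each $z_a$ independently with probability $\gamma$, obtaining $\tilde x$ and $\tilde z_a$.
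4. Put $v_b^b=(o,\tilde x+e_b\mathbf 1)$ and $v_a^b=(o',\tilde z_a)$ for $a\ne b$.

The constraint consists of the variables $v_a=(v_a^b)_{b\in A}$ and the bits $e_a$. Enumerating the random choices gives a list of polynomial size.

*Satisfiable case.* Fix a labeling that satisfies all edges. Let $\sigma(v_a)$ be the sum, over the components of $v_a$, of the bit indexed by the label of that component's vertex. With probability at least $1-r^2\gamma$, none of these bits is flipped. Then $\sigma(v_a)+e_a$ is a sum of $r$ affine functions of $a$.

*Unsatisfiable case.* Fix $T$, the functions $g_a$, and $b\in T$. Condition on all experiments except the one for $b$. It suffices to bound $|\mathbb E[F_o(x)\prod_{a\ne b}G_{o',a}(z_a)]|$, where
$$F_o(x)=\mathbb E[(-1)^{e_b}g_b(o,\tilde x+e_b\mathbf 1)\mid x],\qquad G_{o',a}(z)=\mathbb E[g_a(o',\tilde z)\mid z].$$
These functions take values in $[-1,1]$, and $F_o$ has mean zero. Write $\mathrm{Inf}_k(F)=\sum_{S\ni k}\hat F(S)^2$. The noise multiplies Fourier coefficients of degree $s$ by $(1-2\gamma)^s$. Hence the influences of each function sum to at most $\max_s s(1-2\gamma)^{2s}\le1/\gamma$.

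Fix the edge and omit its vertices from the notation. For $k\in\Sigma$, let block $k$ consist of $x(k)$ and all $z_a(k')$ with $\pi(k')=k$. The blocks are independent. Replace the arguments $x(k)$ of $F$ by fresh uniform bits, one at a time, leaving the $z_a$ unchanged. At the end, the expectation is zero. At every stage, the argument of $F$ and any single $z_a$ are independent uniform vectors.

Consider step $k$. Write $F=F^0+F^1$ and $G_a=G_a^0+G_a^1$, where the superscript 0 denotes averaging over the arguments in block $k$. The step decreases the expectation by $\mathbb E[F^1\prod_aG_a]$, evaluated before the replacement.

Order the indices $a$ and expand the product. Terms with at most one factor $G^1_a$ contribute zero, because $x(k)$ is independent of the part of $z_a$ in block $k$. Group the other terms by the first two indices $a<a'$ that carry a superscript 1. Each group equals $G^1_aG^1_{a'}$ times a function bounded by 1. By Cauchy–Schwarz and the independence of $F^1$ and $G^1_a$, the change is at most
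$$\sum_{a<a'}\|F^1\|_2\,\|G_a^1\|_2\,\|G^1_{a'}\|_2$$
in absolute value. Here $\|F^1\|_2^2=\mathrm{Inf}_k(F)$ and $\|G^1_a\|_2^2\le\sum_{k'\in\pi^{-1}(k)}\mathrm{Inf}_{k'}(G_a)$. Summing over $k$ and applying Cauchy–Schwarz again bounds the expectation for this edge by
$$r\gamma^{-1/2}\sum_{a\ne b}\Big(\sum_{k'}\mathrm{Inf}_{\pi(k')}(F_o)\,\mathrm{Inf}_{k'}(G_{o',a})\Big)^{1/2}.$$

For fixed $a$, label the vertices independently. Give $o$ the label $k$ with probability at least $\gamma\,\mathrm{Inf}_k(F_o)$, and give $o'$ the label $k'$ with probability at least $\gamma\,\mathrm{Inf}_{k'}(G_{o',a})$. Since at most a fraction $\zeta$ of the edges is satisfied, the inner sum averages to at most $\zeta/\gamma^2$. The bias is therefore at most $r^2\gamma^{-3/2}\zeta^{1/2}$, which is at most $\delta$ for small $\zeta$. ∎

The next lemma makes the names of the variables affine as well. This will let us give every facility its own coordinates, as exact independence requires.

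**Lemma 4.** *Lemma 3 holds with the additional property that the variable set is a vector space $W$ over $\mathbb F_2$, of polynomial size, and $a\mapsto w_a$ is affine in every constraint $(w,e)$.*

*Proof.* Apply Lemma 3 with a small constant $\delta_0$, and pad the variable set to $V=\mathbb F_2^m$. Put $n=2r-2$. Let $\mathbb F$ be a field of characteristic 2 with $|\mathbb F|\ge|V|$, and let $W=\mathbb F^n$. For $\omega\in W$, let $\varphi(\omega)$ be the image of the product of its $n$ coordinates under a fixed $\mathbb F_2$-linear surjection $\mathbb F\to V$. Put $\nu_v(\omega)=|V|\cdot\mathbf 1[\varphi(\omega)=v]$.

*Step 1: a pseudorandomness estimate.* Fix $b\in A$. Let $(w,w')$ be a uniform pair of affine maps $A\to W$ with $w_b=w'_b$. List the values $w_a$ for $a\in A$ and $w'_a$ for $a\ne b$, in any order, as $\omega_0,\dots,\omega_n$. Let $\eta\in(0,1/(4r)]$ be a constant. We claim that $|\mathbb F|$ can be chosen polynomial in $|V|$ so that, for every $v$,
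$$\Big|\mathbb E\Big[(\nu_v(\omega_0)-1)\prod_{i=1}^ng_i(\omega_i)\Big]\Big|\le\eta\qquad\text{whenever all }|g_i|\le|V|.\tag{2}$$

For each $i\ge1$, there is a pair of affine functions $A\to\mathbb F_2$, agreeing at $b$, with value 1 at position 0 and value 0 at position $i$. If both positions belong to the same copy of $A$, separate them in that copy and use a constant in the other. Otherwise, separate position 0 from $b$ in its copy and use zero in the other.

Multiply the $i$th pair by the vector of $W$ that has a uniform $y_i\in\mathbb F$ in coordinate $i$ and zeros elsewhere, and add all these pairs to $(w,w')$. The distribution of $(w,w')$ is unchanged. The value $\omega_0$ is shifted by $(y_1,\dots,y_n)$, while $\omega_i$ does not depend on $y_i$.

Now $\nu_v-1$ is a signed sum of $|V|-1$ nontrivial additive characters $\psi$ of $\mathbb F$, applied to the product of the coordinates. After fixing the original pair and translating $y$, it remains to bound $\mathbb E_y[\psi(y_1\cdots y_n)\prod_iG_i(y)]$, where $|G_i|\le1$ and $G_i$ does not depend on $y_i$. Apply Cauchy–Schwarz once in each variable. The $2^n$th power of this expectation is then at most
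$$\mathbb E_{y,y'}\,\psi\Big(\prod_{i=1}^n(y_i+y_i')\Big)=\mathrm{Prob}\Big(\prod_{i<n}(y_i+y'_i)=0\Big)\le\frac n{|\mathbb F|}.$$
Thus the left side of (2) is at most $|V|^{n+1}(n/|\mathbb F|)^{2^{-n}}$, which proves the claim. By telescoping, a product of $k$ functions $\nu$ at distinct positions has expectation within $k\eta$ of 1.

*Step 2: the new system.* For each old constraint $(v,e)$, list every $(w,e)$ such that $w$ is affine and $\varphi(w_a)=v_a$ for all $a$. The number of these is proportional to $\mathbb E_w\prod_a\nu_{v_a}(w_a)\in[3/4,5/4]$. In the satisfiable case, $\sigma\circ\varphi$ therefore violates at most a fraction $2\delta_0$ of the new constraints.

*Step 3: the bias.* Suppose the formula is unsatisfiable. Draw an old constraint and an independent uniform affine map $w$. Let $\Lambda_k$ be the maximum of $|\mathbb E[(-1)^{e(T)}\prod_ag_a(v_a,w_a)]|$ over nonempty $T$ and functions such that $|g_a(v,\omega)|\le\nu_v(\omega)$ for $k$ marked indices and $|g_a|\le1$ for the others. The new bias is at most $2\Lambda_r$. Fixing $w$ shows that $\Lambda_0\le\delta_0$.

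For $k\ge1$, take a maximizing choice and a marked index $b$. Put
$$H=\mathbb E\Big[(-1)^{e(T)}\prod_{a\ne b}g_a(v_a,w_a)\ \Big|\ v_b,w_b\Big].$$
Let $H^+$ be the same conditional expectation of the product of $\nu_{v_a}(w_a)$ over the other marked indices. Then $|H|\le H^+$.

Squaring these expectations introduces a second constraint that shares $v_b$, and a pair $(w,w')$ as in Step 1. Applying Step 1 for each fixed pair of constraints gives
$$|\mathbb E[(\nu_{v_b}(w_b)-1)H^2]|\le\eta,\qquad\mathbb E(H^+)^2\le\tfrac32,\qquad\mathbb E(H^+-1)^2\le4r\eta.$$
Let $\bar H$ be $H$ truncated to $[-1,1]$. Using $\bar H$ as an unmarked function in position $b$ gives $\mathbb E[H\bar H]\le\Lambda_{k-1}$. Also $|H-\bar H|\le|H^+-1|$. Hence $\mathbb EH^2\le\Lambda_{k-1}+3\sqrt{r\eta}$, and
$$\Lambda_k^2\le\mathbb E[\nu_{v_b}(w_b)]\cdot\mathbb E[\nu_{v_b}(w_b)H^2]\le2\Lambda_{k-1}+8\sqrt{r\eta}.$$
Since $r$ is fixed, sufficiently small constants $\delta_0$ and $\eta$ give $2\Lambda_r\le\delta$ and $2\delta_0\le\delta$. ∎

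### A.3. Proof of Proposition 1

*Parameters.* Choose an integer $m$ with $2^{-m}\le u$. With $r=2^\ell$, put
$$\alpha_1=2^{-1-m(\ell+1)^{2\kappa}},\qquad\alpha_0=3\bar u^{\,r}.$$
Choose $\ell$ so large that $2\alpha_0\le\alpha_1^K$. Next choose an integer $t$ with $r(2/3)^{t/2}\le\bar u^r$, and then $\delta>0$ with $\ell t2^r\delta\le\bar u^r$. Apply Lemma 4 to obtain a system on $W$.

Let $Y=\mathbb F_2^k$. There is an explicit list $B$ of $O(k^2)$ vectors of $Y$ such that every nonzero linear function vanishes on at most two thirds of the list (Alon et al. 1992).

*Facilities.* The groups are indexed by
$$\mathcal T=\big(W\times(B\cup\{0\})\big)^{\ell t},$$
with coordinates $(s,i)$ for $1\le s\le\ell$ and $1\le i\le t$. Put $J=\mathcal T\times Y$. The number of groups is $M\le(Ck^2|W|)^{\ell t}$. We can therefore choose $k=O(\log|W|)$, larger than any prescribed constant, so that $M\le2^{\varepsilon k}\le N^\varepsilon$.

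*Tests.* Independently for each $(s,i)$, draw a constraint $(w^{si},e^{si})$ and a vector $\beta^{si}\in B$. Also draw $y\in Y$ uniformly. The test consists of the facilities $(\tau_a,y_a)$ for $a\in A$, where
$$\tau_a=\big(a_sw_a^{si},\ a_s\beta^{si}\big)_{s,i},\qquad y_a=y+\sum_{s,i}a_se_a^{si}\beta^{si}.\tag{3}$$
All outcomes can be listed in polynomial time.

*Proof of (i).* Let $\sigma$ satisfy at least a fraction $1-\delta$ of the constraints. For $\tau=(\omega^{si},\beta^{si})_{s,i}$, define
$$\iota(\tau,y)=\Big(\tau,\ y+\sum_{s,i}\sigma(\omega^{si})\beta^{si}\Big).$$
This map is an injection of $J$ into the vector space $E=(W\times Y)^{\ell t}\times Y$.

Let $g:E\to\mathbb F_2^m$ be a uniformly random polynomial map of degree at most $\kappa$. Its values at any $\kappa$ distinct points are independent and uniform. Indeed, a product of $\kappa-1$ affine functions can equal 1 at any one of these points and 0 at the rest.

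Disrupt facility $j$ if $g(\iota(j))=0$. Otherwise, disrupt it with probability $(u-2^{-m})/(1-2^{-m})$, using an independent coin. Since $\iota$ is injective, the resulting distribution belongs to $P_\kappa$.

For at least a fraction $1-\ell t\delta\ge1/2$ of the tests, $\sigma$ satisfies all $\ell t$ constraints. For such a test, the last component of $\iota(\tau_a,y_a)$ is
$$y+\sum_{s,i}a_s\big(e_a^{si}+\sigma(w_a^{si})\big)\beta^{si},$$
which has degree at most 2 in $a$. By Lemma 4, so does $\tau_a$.

Thus $a\mapsto g(\iota(\tau_a,y_a))$ is a polynomial map of degree at most $2\kappa$ on $A$. It depends linearly on $g$ and lies in a space of dimension at most $m(\ell+1)^{2\kappa}$. It is therefore identically zero with probability at least $2\alpha_1$. In that event the test is contained in $D$, which proves (i).

*Proof of (ii).* Fix a balanced $D$. We must bound $\mathbb E\prod_a\mathbf 1_D(\tau_a,y_a)$.

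First, replace the vectors $e^{si}$ in (3) by independent uniform vectors, one at a time. At the step for $(s,i)$, condition on everything except that constraint. The factor indexed by $a$ is then a function of $(w_a^{si},e_a^{si})$ alone. It can be written as
$$g_a^0(w_a^{si})+(-1)^{e_a^{si}}g_a^1(w_a^{si}),\qquad|g_a^0|,|g_a^1|\le1.$$
Expanding the product and using the bias bound shows that the step changes the expectation by at most $2^r\delta$. The total change is at most $\ell t2^r\delta\le\bar u^r$.

Call $(w^{si},\beta^{si})_{i\le t}$ block $s$, and let $Y_s$ be the span of $\beta^{s1},\dots,\beta^{st}$. The blocks are independent. Averaging over the new bits turns the expectation into $\mathbb E\,\mathbb E_y\prod_aF_a(y)$, where $F_a(y)$ is the average of $\mathbf 1_D(\tau_a,\cdot)$ over the coset $y+\sum_{s:a_s=1}Y_s$. These random functions have three properties.

- $F_a$ takes values in $[0,1]$ and has mean at most $\bar u$.
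- If $a_s=0$, then $F_a$ does not depend on block $s$.
- If $a_s=1$, then $F_a$ is invariant under translation by $Y_s$.

For a subcube $A'\subseteq A$, put $\mu(A')=\mathbb E_y\prod_{a\in A'}F_a(y)$. Split $A'$ into $A'_0$ and $A'_1$ according to a free coordinate $a_s$. Let $G_0$ and $G_1$ be the products of the $F_a$ over the two halves.

The Fourier transform of $G_1$ is supported on linear functions that vanish on $Y_s$. By Parseval's identity and Cauchy–Schwarz,
$$|\mu(A')-\mu(A'_0)\mu(A'_1)|^2\le\sum_{\lambda\ne0}\hat G_0(\lambda)^2\,\mathbf 1[\lambda\text{ vanishes on }Y_s].$$
The function $G_0$ is independent of block $s$, and each $\lambda\ne0$ vanishes on $Y_s$ with probability at most $(2/3)^t$. Hence
$$\mathbb E|\mu(A')-\mu(A'_0)\mu(A'_1)|\le(2/3)^{t/2}.$$
Reducing $A$ to single points takes $r-1$ splits. All factors lie in $[0,1]$, so the errors add, and
$$\mathbb E\,\mu(A)\le\bar u^r+r(2/3)^{t/2}\le2\bar u^r.$$
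Together with the first replacement, this gives the bound $3\bar u^r=\alpha_0$. ∎

### A.4. Proof of Theorem 2

Apply Proposition 1 with $K=2h/\varepsilon$ and with $\varepsilon/(2h+2)$ in place of $\varepsilon$. Repeat all tests equally often so that their number is a perfect square. Apply Lemma 2 to the list of tests with
$$\lambda=\alpha_0,\qquad R=\Big\lceil\frac{h\ln N}{\ln(1/(2\alpha_0))}\Big\rceil.$$
Create one customer for each tuple, and let $S_i$ be the union of its tests. Since $R=O(\log N)$, the instance has polynomial size and $|S_i|=O(\log N)$. If $D$ contains a fraction $\mu(D)$ of the tests, then
$$\mu(D)^R\le Q(J,D)\le(\mu(D)+\alpha_0)^R.$$

For a satisfiable formula, Proposition 1(i) and Jensen's inequality give, for large $N$,
$$Z(J)\ge\alpha_1^R\ge\alpha_1N^{-h/K}=\alpha_1N^{-\varepsilon/2}\ge N^{-\varepsilon}.$$

For an unsatisfiable formula, every balanced $D$ has $Q(J,D)\le(2\alpha_0)^R\le N^{-h}$. By Lemma 1(a), under any $p\in P_\kappa$ the set $D$ is unbalanced with probability at most $CM(N/M)^{-h}\le CN^{-h+\varepsilon/2}$. Hence $Z(J)\le N^{-h+\varepsilon}$ for large $N$. ∎

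### A.5. Proof of Theorem 3

The algorithm adds at most $N$ facilities, so it runs in polynomial time. Sum the inequalities of Step 1 over the facilities added. Each set $S$ contributes $w_S(1+1/2+\dots+1/|S\cap X|)$, and therefore $\theta f(X)\le H_NL$.

Let $X^*$ be optimal and fix $p\in P_\kappa$. Split the sum in (1) into two parts. If $S\cap X^*\subseteq X$, then $S\cap X\subseteq D$ implies $S\cap X^*\subseteq D$. These sets together contribute at most $Z(X^*)$ to $\mathbb E_pQ(X,D)$.

Every other set contains some $j\in X^*\setminus X$. By Lemma 1(b) and the stopping rule, these sets contribute at most
$$\frac1\rho\sum_{j\in X^*\setminus X}\ \sum_{S\ni j}\frac{w_S}{1+|S\cap X|}\le\frac\theta\rho f(X^*).$$
Theorem 1 gives $L\le CN^hZ(X^*)$. Hence
$$f(X)+Z(X)\le\Big(1+\frac{CN^hH_N}\theta\Big)Z(X^*)+\frac\theta\rho f(X^*).$$
The choice of $\theta$ completes the proof. ∎

### A.6. Proof of Theorem 4

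Take the instance constructed for Theorem 2 with parameter $\varepsilon/2$. Let $N_0$ be its number of facilities, and give them zero fixed cost. Add $n=\lceil N_0^{1/4}\rceil^2$ backup facilities, each with disruption probability $u$ and fixed cost $n^{-h-1}$. The new instance has $N\le2N_0$ facilities, and $n^{-h}=\Theta(N_0^{-h/2})$.

Apply Lemma 2 to the backups with $\lambda=(1-\bar u)/2$, choosing $R=O(\log N_0)$ so that $(\bar u+\lambda)^R\le N_0^{-h}$. Create one customer for each pair of an old customer $i$ and a listed tuple. Its set is the union of $S_i$ and the tuple.

A $\kappa$-wise independent distribution remains so when restricted to a subset or extended by independent facilities. Call a design *large* if it opens at least $n/(2R)$ backups. We have four bounds.

1. For an unsatisfiable formula, opening only the old facilities gives $\mathrm{OPT}\le N_0^{-h+\varepsilon/2}$.
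2. For any formula, opening everything gives $\mathrm{OPT}\le n^{-h}+Cn^{-h}+N_0^{-h}\le CN_0^{-h/2}$. This follows from Lemmas 1(a) and 2 applied to the backups.
3. Every large design has fixed cost $\Omega(N_0^{-h/2}/\log N_0)$.
4. For a satisfiable formula, every design that is not large costs at least $N_0^{-\varepsilon/2}/2$. Indeed, by the union bound, at least half of the tuples contain no open backup. The corresponding customers incur unit cost whenever $S_i\subseteq D$.

Suppose an algorithm has ratio $N^{h/2-\varepsilon}$, and let $N_0$ be large. For an unsatisfiable formula, its design costs $O(N_0^{-h/2-\varepsilon/2})$ by bound 1, so it is not large by bound 3. For a satisfiable formula, its design costs $O(N_0^{-\varepsilon})$ by bound 2, so it is large by bound 4. Counting the open backups therefore decides 3SAT. ∎

## References

Agrawal S, Ding Y, Saberi A, Ye Y (2012) Price of correlations in stochastic optimization. *Operations Research* 60(1):150–162.

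Alon N, Feige U, Wigderson A, Zuckerman D (1995) Derandomized graph products. *Computational Complexity* 5(1):60–75.

Alon N, Goldreich O, Håstad J, Peralta R (1992) Simple constructions of almost k-wise independent random variables. *Random Structures & Algorithms* 3(3):289–304.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3):501–555.

Babai L, Nisan N, Szegedy M (1992) Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences* 45(2):204–232.

Benjamini I, Gurel-Gurevich O, Peled R (2012) On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

Chan SO (2016) Approximation resistance from pairwise-independent subgroups. *Journal of the ACM* 63(3), Article 27.

Conlon D, Fox J, Zhao Y (2015) A relative Szemerédi theorem. *Geometric and Functional Analysis* 25(3):733–762.

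Gowers WT (2008) Quasirandom groups. *Combinatorics, Probability and Computing* 17(3):363–387.

Hair IM, Sahai A (2026) Deterministic hardness of approximation for SVP in all finite $\ell_p$ norms. arXiv:2604.01451.

Hoory S, Linial N, Wigderson A (2006) Expander graphs and their applications. *Bulletin of the American Mathematical Society* 43(4):439–561.

Kaski P, Mannila H, Mohapatra CK (2026) Optimal union probability interval is NP-hard. arXiv:2605.03556.

Khot S (2006) Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM Journal on Computing* 36(4):1025–1071.

Li Y, Li X, Shu J, Song M, Zhang K (2022) A general model and efficient algorithms for reliable facility location problem under uncertain disruptions. *INFORMS Journal on Computing* 34(1):407–426.

Lu M, Ran L, Shen ZJM (2015) Reliable facility location design under uncertain correlated disruptions. *Manufacturing & Service Operations Management* 17(4):445–455.

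O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press).

O'Donnell R, Wright J (2012) A new point of NP-hardness for unique games. *Proceedings of the 44th ACM Symposium on Theory of Computing*, 289–306.

Peled R, Yadin A, Yehudayoff A (2011) The maximal probability that k-wise independent bits are all 1. *Random Structures & Algorithms* 38(4):502–525.

Pitowsky I (1991) Correlation polytopes: Their geometry and complexity. *Mathematical Programming* 50:395–414.

Ramachandra A (2026) Dimension dependent correlation gap bounds under restricted independence. arXiv:2609.02659.

Ramachandra A, Natarajan K (2023) Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics* 37(2):516–555.

Raz R (1998) A parallel repetition theorem. *SIAM Journal on Computing* 27(3):763–803.

Samorodnitsky A, Trevisan L (2009) Gowers uniformity, influence of variables, and PCPs. *SIAM Journal on Computing* 39(1):323–360.

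Shen ZJM, Zhan RL, Zhang J (2011) The reliable facility location problem: Formulations, heuristics, and approximation algorithms. *INFORMS Journal on Computing* 23(3):470–482.

Snyder LV, Daskin MS (2005) Reliability models for facility location: The expected failure cost case. *Transportation Science* 39(3):400–416.
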